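\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\title{The Instability of Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a near optimal learning procedure can depend stably on its data. Near optimal is meant in the sense of Binev, Bonito, DeVore, and Petrova: for each data vector, the error is at most a fixed multiple of the smallest error possible for that vector. We settle the question for $m+1$ equally spaced point values of a function with $\|f^{(s)}\|_{L_p[0,1]}\le1$, $1<p\le\infty$, when the error is measured in any $L_q$ norm. A near optimal procedure whose Lipschitz constant is bounded independently of $m$ exists if and only if $s=1$, or $p=2$, or $s=2$ and $3/2<p<\infty$. For $s=2$ and $p=3/2$, the best Lipschitz constant has order $m$. In all remaining cases it is at least exponential in $m$, and it is infinite if $p=\infty$. These lower bounds hold for every procedure, however over-parameterized. We also show that, in the exponential cases with $p<\infty$, allowing an extra error of $\e$ times the worst case error still forces a Lipschitz constant at least $\exp(c\min\{m,\log(1/\e)\})$. A localized procedure attains this bound, up to the value of $c$, in a range that includes all $p<2$.
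\end{abstract}

\section{Introduction}\label{S:intro}

A learning procedure turns finitely many observations $w=\lambda(f)$ of an unknown function $f$ into an approximation $A(w)$ of $f$. One would like this approximation to be as accurate as the observations allow, and to change little when they change little. We show that these two requirements are incompatible for most of the classical Sobolev classes.

Suppose that the error is measured in a Banach space $X$ and that $f$ belongs to a model class $K$. The functions consistent with the data form the set
$$
K_w:=\{f\in K:\ \lambda(f)=w\},
$$
and the best error that can be guaranteed is its Chebyshev radius
$$
R(K_w)_X:=\inf_{z\in X}\sup_{f\in K_w}\|f-z\|_X .
$$
Binev, Bonito, DeVore, and Petrova \cite{BBDP} call a recovery {\it near optimal} if its error on $K_w$ is at most $C_*R(K_w)_X$. They prove that, whenever $R(K_w)_X>0$, any $C_*>2$ is achieved by a penalized least squares problem with enough parameters and a small enough penalty. This is much stronger than a worst case guarantee, since $R(K_w)_X$ can be far below its supremum over $w$.

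\subsection{Sensitivity to the data}

The results of \cite{BBDP} bound the error, also for noisy data, but they do not bound the Lipschitz constant of the map $w\mapsto A(w)$. If $K$ is the unit ball of a Hilbert space, then an optimal map is linear. One may hope that for other standard classes a suitable loss function or approximation space would give a well conditioned map. This leads to the question:

\medskip
\noindent{\bf For which model classes is there a near optimal procedure whose Lipschitz constant stays bounded as the number of observations grows?}
\medskip

We answer it for the univariate Sobolev classes of \cite[\S8.1]{BBDP}, sampled at equally spaced sites. Let $s\ge1$ and $m\ge2s+1$ be integers, let $1<p\le\infty$ and $1\le q\le\infty$, and put
$$
K:=\{f\in W^s(L_p[0,1]):\ \|f^{(s)}\|_{L_p}\le1\},\qquad X:=L_q[0,1],\qquad \lambda(f):=(f(j/m))_{j=0}^m .
$$
Our lower bounds also hold for the compact class obtained by adding the constraint $\|f\|_{L_p}\le1$; see Remark \ref{R:ball}. We measure data in the empirical norm $m^{-1/q}\|w\|_{\ell_q}$. The worst case error $\sup_wR(K_w)_X$ is known to have the order
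$$
E_m:=m^{-s+(1/p-1/q)_+},
$$
and this order is attained by piecewise polynomial interpolation, which is linear and uniformly stable.

Let $W_+$ be the set of $w\in\lambda(K)$ with $R(K_w)_X>0$, and fix any $C_*\ge2$. For $\e\ge0$, let $L_m(\e)$ be the infimum of the Lipschitz constants $\Lip(A)$ of all maps $A:W_+\to X$ such that
\begin{equation}\label{near}
\|f-A(w)\|_X\le C_*R(K_w)_X+\e E_m,\qquad f\in K_w,\quad w\in W_+ .
\end{equation}
Then $L_m:=L_m(0)$ is the best Lipschitz constant of a near optimal procedure. Nothing is assumed about the form or the cost of $A$. Throughout, the positive constants $c,C$, and those implied by $\asymp$, depend only on $s,p,q$. In particular, they do not depend on $C_*$.

\subsection{The price of near optimality}

We prove that, for all sufficiently large $m$,
\begin{equation}\label{answer}
\begin{array}{ll}
L_m\asymp1, &\text{if $s=1$, or $p=2$, or $s=2$ and $3/2<p<\infty$},\\[3pt]
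L_m\asymp m, &\text{if $s=2$ and $p=3/2$},\\[3pt]
L_m\ge e^{cm},\quad &\text{if $s=2$ and $p<3/2$, or $s\ge3$ and $p\ne2,\infty$},\\[3pt]
L_m=\infty, &\text{if $s\ge2$ and $p=\infty$}.
\end{array}
\end{equation}
This covers every pair $(s,p)$. We refer to the pairs in the third line as the {\it exponential range}. When $s\ge3$, any departure from $p=2$, however small, destroys stability.

In the exponential range we prove more generally that
\begin{equation}\label{tradeoff}
\log L_m(\e)\ge c\min\{m,\log(1/\e)\},
\end{equation}
once the minimum is large. Thus a uniformly stable procedure must, for some data, miss the benchmark $C_*R(K_w)_X$ by a fixed fraction of the worst case error. We show that \eqref{tradeoff} is sharp, apart from the value of $c$, whenever $(s-2)(p-2)<1$.

\subsection{Outline of the paper}

In \S\ref{S:setting}, we relate $L_m$ to minimum norm interpolation and linearize the latter. In \S\ref{S:stable}, we prove the upper bounds for $s=2$ and $3/2\le p<\infty$. The lower bounds are in \S\ref{S:unstable}. A procedure that matches \eqref{tradeoff} is given in \S\ref{S:local}, and \S\ref{S:conclude} lists what remains open.

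Several ingredients of this paper come from earlier work. The comparison of algorithms with the radius of each set $K_w$, and the special role that minimum norm interpolants play in it, go back to Wasilkowski and Wo\'zniakowski \cite{WW}. The form of these interpolants for Sobolev classes is classical \cite{Go,dB1}. Lipschitz constants are used to measure the stability of nonlinear approximation in \cite{CDPW}. The fact that accurate recovery of two functions with nearly equal data forces instability underlies \cite{GAHA}, and also the theorem of Platte, Trefethen, and Kuijlaars \cite{PTK} that exponentially convergent recovery of analytic functions from equally spaced samples is exponentially ill conditioned. Here, the smoothness is finite and the worst case error decays only algebraically.

The closest results known to us are of two kinds. First, metric projections onto subspaces of $L_p$ are locally H\"older continuous \cite{Bj}, but in general obey no Lipschitz bound that is uniform in the subspace \cite{HK}. Those examples are free to choose the subspace, which amounts to choosing the measurements, and so they do not apply to prescribed point values. Second, linear cubic spline interpolation is unstable on strongly graded meshes, because of growing splines that vanish at all knots \cite{Ma,dB2}. We borrow the idea of looking for such a null function. In our case the mesh is uniform, and what is graded is a weight created by the data. To our knowledge, neither the exponential lower bounds nor the threshold $p=3/2$ has been observed before.

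\section{Learning from equally spaced point values}\label{S:setting}

We replace $f$ by $m^{s-1/p}f(\cdot/m)$, which leaves all Lipschitz constants unchanged. From now on, the domain is $[0,m]$, the class $K$ is defined by $\|f^{(s)}\|_p\le1$, and $\lambda(f)=(f(j))_{j=0}^m$. The symbol $\|\cdot\|_q$ denotes the unweighted $L_q$ or $\ell_q$ norm, and the quantity $E_m$ in \eqref{near} becomes
$$
E_m=m^{(1/q-1/p)_+}.
$$
The intervals $I_k:=[k,k+1]$ are called {\it cells}. If $I$ is a union of $s$ consecutive cells, then Taylor's formula gives
\begin{equation}\label{taylor}
\|f\|_{L_\infty(I)}\le C\Big(\max_{j\in I\cap\Z}|f(j)|+\|f^{(s)}\|_{L_1(I)}\Big).
\end{equation}

Let $N(x):=\frac1{(s-1)!}\sum_{k=0}^s(-1)^k\binom sk(x-k)_+^{s-1}$ be the cardinal B-spline, and let $N_j:=N(\cdot-j)$. We use the following standard facts (see \cite[Chapter 5]{DL}). The function $N$ is supported on $[0,s]$, is positive inside, is symmetric about $s/2$, and has integral one. The $N_j$ sum to one. On each cell $I$,
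\begin{equation}\label{local}
\Big\|\sum_jb_jN_j\Big\|_{L_\infty(I)}\asymp\max\{|b_j|:\ I\subset\supp N_j\}.
\end{equation}
Finally, the forward differences of $w=\lambda(f)$ are
\begin{equation}\label{peano}
(\Delta^sw)_j=\int N_jf^{(s)},\qquad 0\le j\le m-s .
\end{equation}
We denote by $\cS$ the space of splines $\phi_\ba:=\sum_{j=0}^{m-s}a_jN_j$.

\subsection{Minimum norm interpolation}

For $1<p<\infty$ and $p':=p/(p-1)$, we put
$$
\beta:=p'-2\in(-1,\infty),\qquad J(t):=|t|^\beta t .
$$
The values $p=2$ and $p=3/2$ correspond to $\beta=0$ and $\beta=1$. The next lemma is known \cite{Go,dB1}.

\begin{lemma}\label{L:spline}
Let $1<p<\infty$. Each $w\in\R^{m+1}$ has exactly one interpolant $S(w)$ such that $S(w)^{(s)}=J(\phi)$ with $\phi\in\cS$. It is the only interpolant that minimizes $\|f^{(s)}\|_p$.
\end{lemma}

\begin{proof}
The function $\Psi(\ba):=\frac1{p'}\int|\phi_\ba|^{p'}$ is differentiable, strictly convex, and superlinear. Hence
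$$
\nabla\Psi(\ba)=\Big(\int N_jJ(\phi_\ba)\Big)_{j=0}^{m-s}
$$
is a homeomorphism of $\R^{m-s+1}$. By \eqref{peano}, the function $J(\phi_\ba)$ is the $s$-th derivative of an interpolant if and only if $\nabla\Psi(\ba)=\Delta^sw$, and this interpolant is then unique. Any interpolant $f$ satisfies $\int\phi f^{(s)}=\int\phi J(\phi)=\|\phi\|_{p'}\|J(\phi)\|_p$. The last claim follows from H\"older's inequality and its case of equality.
\end{proof}

If $w\in\lambda(K)$, then $S(w)\in K_w$. Thus $S$ is near optimal with constant $2$, and $L_m\le\Lip(S)$.

\subsection{A preliminary lower bound}

We say that $g\in K$ is {\it rigid} if $K_{\lambda(g)}=\{g\}$. By Lemma \ref{L:spline}, this holds if $g^{(s)}=J(\phi)$ with $\phi\in\cS$ and $\|g^{(s)}\|_p=1$. Although \eqref{near} is not imposed on the data of rigid functions, these functions control $L_m(\e)$.

\begin{lemma}\label{L:two}
Suppose that $L_m(\e)<\infty$. If $g_0$ and $g_1$ are rigid, then
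\begin{equation}\label{two}
\|g_1-g_0\|_q\le L_m(\e)\|\lambda(g_1-g_0)\|_q+2\e E_m .
\end{equation}
If $\e=0$ and $v$ is the derivative in $C[0,m]$ of a curve of rigid functions, then
\begin{equation}\label{tangent}
\|v\|_q\le L_m\|\lambda(v)\|_q .
\end{equation}
\end{lemma}

\begin{proof}
For $0<t<1$, we can add to $tg_i$ a small bump between two data sites without leaving $K$. Therefore $t\lambda(g_i)\in W_+$. The functions in $K$ whose data lie in a fixed compact set form a compact subset of $C[0,m]$. Since $g_i$ is rigid, it follows that $R(K_{t\lambda(g_i)})_X\to0$ as $t\to1$. Hence any $A$ that satisfies \eqref{near} has
$$
t\|g_1-g_0\|_q\le t\Lip(A)\|\lambda(g_1-g_0)\|_q+2\e E_m+o(1),\qquad t\to1 .
$$
This gives \eqref{two}, and \eqref{tangent} follows by taking difference quotients.
\end{proof}

Rigid functions always exist; for $p=\infty$ we can take $x^s/s!$, because of \eqref{peano}. If $g$ is rigid, so is $g+1$, and therefore $L_m\ge1/2$. For $s=1$, the piecewise linear interpolant belongs to $K_w$ (see \cite[Lemma 8.1]{BBDP}) and is a $1$-Lipschitz function of $w$. This settles the case $s=1$, and we assume that $s\ge2$ from now on.

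\subsection{Linearization}

In this subsection we assume that $p<\infty$ and
\begin{equation}\label{integrable}
(s-1)\beta>-1,\qquad\text{that is,}\qquad (s-2)(p-2)<1 .
\end{equation}
Let $P\ne0$ and $Q$ be polynomials of degree less than $s$ on a cell $I$. The Remez inequality gives $|\{x\in I:|P(x)|\le t\|P\|_\infty\}|\le Ct^{1/(s-1)}$. By uniform integrability, the map $P\mapsto|P|^\beta\in L_1(I)$ is therefore continuous away from $P=0$. Compactness and homogeneity then give
\begin{equation}\label{weight}
\int_I|P|^\beta\asymp\|P\|_\infty^\beta,\qquad \int_I|P|^\beta Q^2\asymp\|P\|_\infty^\beta\|Q\|_\infty^2 .
\end{equation}
Moreover, the identity
\begin{equation}\label{mean}
J(P+Q)-J(P)=(1+\beta)\,Q\int_0^1|P+tQ|^\beta\,dt
\end{equation}
shows that $P\mapsto J(P)\in L_1(I)$ is $C^1$ away from $P=0$. We write $[u]_q$ for the $\ell_q$ norm of the sequence $(\|u\|_{L_1(I_k)})_k$.

\begin{lemma}\label{L:linear}
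Assume \eqref{integrable}. Suppose that for every $\ba$ with no zero entry, the weight $\omega:=|\phi_\ba|^\beta$ satisfies
\begin{equation}\label{linear}
[\omega\psi]_q\le M\Big\|\Big(\int\omega\psi N_j\Big)_{j=0}^{m-s}\Big\|_q,\qquad\psi\in\cS .
\end{equation}
Then $\Lip(S)\le C(1+M)$ on all of $\R^{m+1}$.
\end{lemma}

\begin{proof}
Consider the continuous map $H(d):=J(\phi_\ba)$, where $\nabla\Psi(\ba)=d$. By \eqref{taylor}, it is enough to show that $[H(d)-H(d')]_q\le M\|d-d'\|_q$.

For a set $Z$ of indices, let $U_Z$ consist of those $\ba$ that vanish exactly on $Z$. By \eqref{local}, the cells on which $\phi_\ba\equiv0$ are the same for all $\ba\in U_Z$. Hence $\ba\mapsto J(\phi_\ba)\in L_1$ and $\nabla\Psi$ are $C^1$ on each $U_Z$. On $U_\emptyset$, the Jacobian of $\nabla\Psi$ is $(1+\beta)G$, where
$$
G:=\Big(\int\omega N_iN_j\Big)_{i,j=0}^{m-s}
$$
is positive definite. Thus $H$ is differentiable on $\nabla\Psi(U_\emptyset)$, and \eqref{linear} says that its derivative has norm at most $M$.

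Now fix a direction $e$ and apply Sard's theorem to the composition of $\nabla\Psi|_{U_Z}$, $Z\ne\emptyset$, with the projection onto $e^\perp$. Since $\dim U_Z\le\dim e^\perp$, almost every line in the direction $e$ meets the complement of $\nabla\Psi(U_\emptyset)$ in a countable set. The map $H$ is $M$-Lipschitz on these lines, and by continuity on all lines.
\end{proof}

\begin{theorem}\label{T:general}
If \eqref{integrable} holds, then $L_m\le\Lip(S)\le e^{Cm}$. If $p=2$, then $L_m\le\Lip(S)\le C$.
\end{theorem}

\begin{proof}
Let $D$ be the diagonal matrix with entries $D_j:=\int_{\supp N_j}\omega$. By \eqref{local} and \eqref{weight}, we have $\bb^TG\bb\asymp\bb^TD\bb$, and so $\det(GD^{-1})\ge e^{-Cm}$. The matrix $GD^{-1}$ is banded with entries in $[0,1]$, so its singular values are at most $C$. The smallest one is therefore at least $e^{-Cm}$. Since $\|\omega\phi_\bb\|_1\le\|D\bb\|_1$, we obtain \eqref{linear} with $M=e^{Cm}$.

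The case $p=2$ is classical. Here $\omega=1$, and $G$ is a banded symmetric matrix with spectrum in $[c,C]$. The entries of the inverse of such a matrix decay exponentially away from the diagonal, uniformly in its size \cite{DMS}. This gives \eqref{linear} with $M=C$.
\end{proof}

\section{Stable recovery for second order classes}\label{S:stable}

In this section $s=2$ and $\beta\in(-1,0)\cup(0,1]$. We shall show that the response of the linearized problem to a point source does not grow with the distance from the source. It can grow across a single cell, so we need a quantity that is comparable to it and is monotone. This is provided by
$$
\Phi(y_1,y_2):=\begin{cases}y_1+y_2/6,&0<\beta\le1,\\ \min\{y_1,\,y_2/2\},&-1<\beta<0.\end{cases}
$$

\subsection{The behavior on one cell}

All integrals in this subsection are over $[0,1]$ unless indicated otherwise.

\begin{lemma}\label{L:cell}
Let $\phi$ be affine with $\phi(0)\ne0$, let $0\le z\le1$, and put
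$$
\omega:=|\phi|^\beta,\qquad u(x):=\omega(x)(z-x),\qquad \ell:=\int(1-x)u,\qquad r:=\int xu .
$$
If $r\ge0$, then
\begin{equation}\label{comparable}
\Phi(\ell,u(0))\asymp\ell\asymp\|u\|_{L_1[0,1]} .
\end{equation}
If in addition $\phi(1)\ne0$, then
\begin{equation}\label{contract}
\Phi(r,|u(1)|)\le\theta\,\Phi(\ell,u(0)),
\end{equation}
where $\theta=\theta(\beta)\in(0,1)$ for $\beta<1$, and $\theta=1$ for $\beta=1$.
\end{lemma}

\begin{proof}
Put $G_{00}:=\int(1-x)^2\omega$, $G_{01}:=\int x(1-x)\omega$, $G_{11}:=\int x^2\omega$, and $\delta:=G_{00}G_{11}-G_{01}^2>0$. Then
\begin{equation}\label{lr}
\ell=zG_{00}-(1-z)G_{01},\qquad r=zG_{01}-(1-z)G_{11},\qquad G_{01}\ell=G_{00}r+(1-z)\delta .
\end{equation}
The condition $r\ge0$ means that $z\ge z_*:=\int x^2\omega\big/\int x\omega$, and $z_*\ge c$ by \eqref{weight}. Since $z\ell-(1-z)r=\int\omega(z-x)^2$, we have
$$
c\int\omega\le\ell\le\|u\|_{L_1}\le\int\omega .
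$$
Moreover, $u(0)=z\omega(0)$ is at most $C\int\omega$ if $\beta>0$, and at least $c\int\omega$ if $\beta<0$. This proves \eqref{comparable}.

To prove \eqref{contract}, we write $\omega_i:=\omega(i)$, $i=0,1$. From $\phi(1-x)^2-\phi(x)^2=(1-2x)(\phi(1)^2-\phi(0)^2)$, we see that $\omega_0\ge\omega_1$ implies $\omega(x)\ge\omega(1-x)$ on $[0,1/2]$. Hence
\begin{equation}\label{reflect}
\omega_0\ge\omega_1\ \Longrightarrow\ G_{00}>G_{01},\qquad\qquad \omega_1\ge\omega_0\ \Longrightarrow\ G_{11}>G_{01}.
\end{equation}
Up to a constant factor, either $\omega\equiv1$ or $\omega(x)=|x-a|^\beta$ with $a\in\R$. We put $b:=1-a$.

\medskip
\noindent{\bf The case $0<\beta\le1$.} The triples $(\phi(0),\phi(1),z)$ with $\phi(0)^2+\phi(1)^2=1$ and $r\ge0$ form a compact set, on which all our quantities are continuous and $\ell>0$. It is therefore enough to show that on this set
$$
\Lambda:=\Phi(\ell,u(0))-\Phi(r,|u(1)|)=\int(1-2x)u+\frac{u(0)+u(1)}6
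$$
is nonnegative, and is positive if $\beta<1$.

If $U(y)=(y+t)^\beta(\zeta-y)$ with $t,\zeta\ge0$, then
$$
U'''(y)=\beta(1-\beta)(y+t)^{\beta-3}\big[(2-\beta)(\zeta+t)+(1+\beta)(y+t)\big].
$$
Three integrations by parts, which are valid also for $t=0$, give
\begin{equation}\label{kernel}
\int(1-2y)U-\frac{U(0)-U(1)}6=\frac1{12}\int y^2(1-y)^2U'''\ge0,
\end{equation}
with strict inequality if $\beta<1$. We distinguish three positions of $a$.

\smallskip
(i) Let $a\le0$. We apply \eqref{kernel} to $U=u$ and find that $\Lambda\ge u(0)/3\ge0$. The first inequality is strict if $\beta<1$.

\smallskip
(ii) Let $0<a\le1/2$. By \eqref{reflect}, $z\ge z_*>1/2\ge a$, and so $(1-2x)u>0$ on $(0,a)$. On $[a,1]$ we substitute $x=a+by$. Then $1-2x=b(1-2y)-a$ and
$$
U(y):=u(a+by)=b^{\beta+1}y^\beta(\zeta-y),\qquad\zeta:=(z-a)/b .
$$
It follows from \eqref{kernel} that
$$
\Lambda>\frac{a^\beta z}6+\frac{(1-b^2)U(1)}6-ab\int U .
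$$
The right side is affine in $z$, so it suffices to check that it is nonnegative at $z=a$ and $z=1$. At $z=a$ it equals
$$
\frac{a^{\beta+1}}6-ab^{\beta+1}\Big(\frac{1+b}6-\frac b{\beta+2}\Big)\ge\frac{a^{\beta+1}-a^2b^{\beta+1}}6\ge0 .
$$
At $z=1$ it equals
$$
\frac{a^\beta}6\Big(1-\frac{6a^{1-\beta}b^{\beta+2}}{(\beta+1)(\beta+2)}\Big)\ge\frac{a^\beta}6\big(1-(3ab)^{1-\beta}\big)\ge0 .
$$
Here we used that $6/((\beta+1)(\beta+2))$ is log-convex in $\beta$, and hence is at most $3^{1-\beta}$ on $[0,1]$.

\smallskip
(iii) Let $a>1/2$ or $\omega\equiv1$. Then $\omega_0\ge\omega_1$, and $r<\ell$ by \eqref{lr} and \eqref{reflect}. It remains to see that $|u(1)|\le u(0)$, which follows from
\begin{equation}\label{ends}
(1-z_*)\omega_1\le z_*\omega_0 .
\end{equation}
This inequality is clear if $z_*\ge1/2$, that is, if $\int x(2x-1)\omega\ge0$. The latter holds when $a\ge1$ or $\omega\equiv1$, because then $\omega$ is concave and so $\omega(x)/(1-x)$ is nondecreasing. For $1/2<a<1$, we have
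$$
\int_0^ax(2x-1)\omega=\frac{\omega_0a^2}{(\beta+1)(\beta+2)}\Big(\frac{4a}{\beta+3}-1\Big)\ge-\frac{\omega_0a^2b}{2(\beta+1)} .
$$
On $[a,1]$, the measure $\omega\,dx$ has mass $\omega_1b/(\beta+1)$ and barycenter at least $(1+a)/2$. Jensen's inequality now gives
$$
\int x(2x-1)\omega\ge\frac{ab}{2(\beta+1)}\big[(1+a)\omega_1-a\omega_0\big].
$$
If the bracket is nonnegative, we are done. Otherwise, we use that $z_*$ is at least the barycenter of $x\omega\,dx$ on $[0,a]$, which is $2a/(\beta+3)\ge a/2$. Then
$$
\frac{\omega_1}{\omega_0}<\frac a{1+a}\le\frac a{2-a}\le\frac{z_*}{1-z_*},
$$
which is \eqref{ends}.

\medskip
\noindent{\bf The case $-1<\beta<0$.} The function $V:=1/\omega=|\phi|^{-\beta}$ is continuous, and it is concave on each side of $a$. Let $V_i:=V(i)$ and $y:=\min\{r,|u(1)|/2\}$. Then $r\ge y$ and $1-z\ge2V_1y$, while $z=V_0u(0)$. The last two identities in \eqref{lr} give
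$$
y\le\frac{2V_0G_{01}}{1+2V_1G_{11}}\cdot\frac{u(0)}2,\qquad y\le\frac{G_{01}}{G_{00}+2V_1\delta}\cdot\ell .
$$
Both fractions are invariant under scaling of $\phi$ and are continuous on the whole circle $\phi(0)^2+\phi(1)^2=1$. So it suffices to prove, for every $\phi\not\equiv0$, that
\begin{equation}\label{twoineq}
V_0G_{01}-V_1G_{11}<\tfrac12,\qquad G_{01}<G_{00}+2V_1\delta .
\end{equation}
Let $\alpha:=1+\beta\in(0,1)$. For $0<a<1$, the moments $M_k:=\int(x-a)^k\omega$ are
$$
M_0=\frac{a^\alpha+b^\alpha}\alpha,\qquad M_1=\frac{b^{\alpha+1}-a^{\alpha+1}}{\alpha+1},\qquad M_2=\frac{a^{\alpha+2}+b^{\alpha+2}}{\alpha+2}.
$$

The first inequality in \eqref{twoineq} says that $\int xh/V<\int x$, where $h(x):=(1-x)V_0-xV_1$. Since $h\not\equiv V$, it holds whenever $h\le V$. By concavity, this is the case if $\phi$ has no zero in $(0,1)$. It is also the case if $1/2\le a<1$, because then
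$$
h(a)=ab(a^{-\alpha}-b^{-\alpha})\le0=V(a).
$$
If $0<a<1/2$, then $0<h(a)\le bV_0$, $V_0\le V_1$, and $0\le bM_1\le2M_2$. Therefore
\begin{align*}
\int x\omega h&=h(a)(aM_0+M_1)-(V_0+V_1)(aM_1+M_2)\le ah(a)M_0\\
&=a^2b\,\frac{(b/a)^\alpha-(a/b)^\alpha}\alpha\le a^2b\Big(\frac ba-\frac ab\Big)\le a<\frac12,
\end{align*}
where we used that $\sinh(\alpha t)\le\alpha\sinh t$ for $t\ge0$.

The second inequality in \eqref{twoineq} follows from \eqref{reflect} if $V_0\le V_1$. It also holds for $a=1$, when $G_{01}/G_{00}=1/(\beta+2)<1$. So let $a>1/2$, $a\ne1$. Now let $h$ be the affine function with $h(1)=-V_1$ and $\int x\omega h=1/2$. It satisfies $h(0)>0$ and
$$
\int(1-x)\omega h=\frac{G_{00}+2V_1\delta}{2G_{01}} .
$$
Thus $F:=\omega h-1$ has $\int xF=0$, and we must show that $\int F>0$. It is enough to find $\xi>0$ with $\int(\xi-x)F>0$. Let $\zeta\in(0,1)$ be the zero of $h$.

If $\zeta\le a$, then $V-h$ is concave on $[0,\zeta]$ and nonnegative on $[\zeta,1]$. Hence $\{V\ge h\}$ is an interval $[\xi,1]$, and $(\xi-x)F\ge0$ almost everywhere. Since $F<0$ near $1$ and $\int xF=0$, we have $\xi>0$ and $\int(\xi-x)F>0$.

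If $\zeta>a$, then $a<1$ and $h(x)=h(a)+\sigma(a-x)$, with $h(a)>0$ and $\sigma>V_1/b=b^{-\alpha}$. We take $\xi=a$. Since $M_1<0$, we get
$$
\int(a-x)F=-h(a)M_1+\sigma M_2-\frac{a^2-b^2}2>\int_b^a\big(b^{-\alpha}t^{\alpha+1}-t\big)\,dt\ge0 .
$$
This completes the proof.
\end{proof}

\subsection{The stability theorem}

\begin{theorem}\label{T:stable}
Let $s=2$. If $3/2<p<\infty$, then $L_m\le\Lip(S)\le C$. If $p=3/2$, then $L_m\le\Lip(S)\le Cm$.
\end{theorem}

\begin{proof}
By Theorem \ref{T:general}, we may assume that $p\ne2$. We verify \eqref{linear}. Here $\cS$ consists of the continuous piecewise linear functions that vanish at $0$ and $m$. For $u=\omega\psi$, put
$$
\ell_k:=\int_{I_k}(k+1-x)u,\qquad r_k:=\int_{I_k}(x-k)u .
$$
The integrals in \eqref{linear} are $d_j:=r_{j-1}+\ell_j$, $1\le j\le m-1$.

Suppose first that $d_i=1$ and that all other $d_j$ vanish. Then
\begin{equation}\label{energy}
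\int_0^i\omega\psi^2=\psi(i)r_{i-1},\qquad\int_k^m\omega\psi^2=\psi(k)\ell_k,\quad i\le k<m .
\end{equation}
It follows that $\psi(i)=\int\omega\psi^2>0$, and hence that $\ell_i,r_{i-1}\in[0,1]$.

Let $i\le k<m$. We have $\psi(k+1)r_k\le0$, because either $r_k=-\ell_{k+1}$ or $k+1=m$. If $\psi(k)=0$, then $u=0$ on $[k,m]$ by \eqref{energy}. If $\psi(k)>0$, then $\psi(k+1)\ge0$ implies $r_k>0$, so we must have $\psi(k+1)\le0$ and $r_k\ge0$. The case $\psi(k)<0$ is symmetric. Thus, on $I_k$, the function $u$ is a multiple of a translate of a function from Lemma \ref{L:cell}. The weight $\omega$ is finite and continuous at the interior integers, and so \eqref{contract} gives
$$
\Phi(|\ell_{k+1}|,|u(k+1)|)\le\theta\,\Phi(|\ell_k|,|u(k)|),\qquad i\le k\le m-2 .
$$
By \eqref{comparable}, we obtain $\|u\|_{L_1(I_k)}\le C\theta^{|k-i|}$ for $k\ge i$. The same bound holds for $k<i$ by reflection.

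For general $d$, linearity gives $\|u\|_{L_1(I_k)}\le C\sum_i\theta^{|k-i|}|d_i|$. Hence \eqref{linear} holds with $M=C\sum_{k=0}^m\theta^k$, and we apply Lemma \ref{L:linear}.
\end{proof}

\section{Lower bounds for all near optimal procedures}\label{S:unstable}

We now construct rigid functions whose data are much closer than the functions themselves. For $p<\infty$, they come from the following perturbation.

\begin{lemma}\label{L:perturb}
Let $1<p<\infty$. Let $\phi=\sum a_jN_j$ and $\psi=\sum b_jN_j$ be sums over the same finite set of indices, with $a_j>0$ and $|b_j|\le\Gamma a_j$. Put $u:=\phi^\beta\psi$, with $u:=0$ where $\phi=0$, and
$$
h_t:=\frac{J(\phi+t\psi)}{\|J(\phi+t\psi)\|_p},\qquad\gamma:=\frac{1+\beta}{\|J(\phi)\|_p},\qquad\kappa:=\frac{\int u\phi}{\int\phi^{p'}} .
$$
Then, for $|t|\le1/(2\Gamma)$,
$$
\big\|h_t-h_0-t\gamma\,(u-\kappa J(\phi))\big\|_\infty\le Ct^2\Gamma^2,\qquad\|\kappa J(\phi)\|_\infty\le C\sum_j\Big|\int uN_j\Big| .
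$$
\end{lemma}

\begin{proof}
With $a^*:=\max_ja_j$, we have $\phi\le a^*$ and $\int\phi^{p'}\ge c(a^*)^{p'}$. This gives the second estimate, and also $\|h_0\|_\infty\le C$. Where $\phi>0$, the function $\xi:=\psi/\phi$ satisfies $|\xi|\le\Gamma$, and
$$
h_t=h_0\,(1+t\xi)^{1+\beta}\Big(\int h_0^p\,(1+t\xi)^{p'}\Big)^{-1/p}.
$$
Since $\int h_0^p=1$ and $p'/p=1+\beta$, the first estimate follows from Taylor's formula.
\end{proof}

\subsection{The threshold $p=3/2$}

We begin with the case in which the mechanism is explicit.

\begin{theorem}\label{T:threshold}
Let $s=2$. If $p=3/2$, then $L_m\ge cm$. If $1<p<3/2$, then $L_m\ge c\,(2p-2)^{-m}$.
\end{theorem}

\begin{proof}
Here $\beta\ge1$, and $L_m<\infty$ by Theorem \ref{T:general}. Fix real numbers $c_1,\dots,c_{m-1}$, and let $c_0:=0$. For $\tau>1$, define $\phi,\psi\in\cS$ by
$$
\phi(j):=\tau^{j+1-m}\quad(1\le j\le m-1),\qquad\psi(j):=c_j\phi(j+1)^{-\beta}\quad(1\le j\le m-2),
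$$
and $\psi(m-1):=c_{m-1}$. Any function with second derivative $h_t$ is rigid. By Lemmas \ref{L:two} and \ref{L:perturb}, the inequality \eqref{tangent} therefore holds for every $v$ with $v''=\phi^\beta\psi-\kappa J(\phi)$.

Let $\tau\to\infty$. Then $\phi$ tends to the hat function $H$ centered at $m-1$, and $\phi^\beta\psi$ tends uniformly to a function $u$ with
$$
u(k+x)=c_k\nu(x),\qquad\nu(x):=x^\beta(1-x),\qquad0\le x\le1,\quad0\le k\le m-3 .
$$
On $[m-2,m]$ we have $u=H^\beta\psi$, where $\psi$ has the nodal values $c_{m-2},c_{m-1},0$. Let $d_j$ be the integral of $u$ against the hat function centered at $j$. With $\mu:=\int_0^1(1-x)\nu$, we find that
\begin{equation}\label{lever}
d_j=\mu\,(c_j+\varrho c_{j-1}),\quad1\le j\le m-3,\qquad\varrho:=\frac1\mu\int_0^1x\nu=\frac{\beta+1}2=\frac1{2p-2}.
\end{equation}
The pair $(d_{m-2},d_{m-1})$ depends on $(c_{m-2},c_{m-1})$ through a nonsingular Gram matrix. Hence the whole vector $d$ can be prescribed. If $d_{m-1}=0$, then $\kappa\to0$, so that \eqref{tangent} holds for every $v$ with $v''=u$.

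Thus, given any $w$ with $w_{m-2}-2w_{m-1}+w_m=0$, we take $d_j=w_{j-1}-2w_j+w_{j+1}$ and choose $v$ with $v''=u$ and $\lambda(v)=w$. Since a second primitive of $\nu$ is not affine, $\|v\|_{L_q(I_k)}\ge c|c_k|$ for $k\le m-3$. We conclude that
$$
\|(c_k)_{k=1}^{m-3}\|_q\le CL_m\|w\|_q .
$$
If $p<3/2$, we take $w=(1,0,\dots,0)$, and \eqref{lever} gives $|c_k|=\varrho^{k-1}/\mu$. If $p=3/2$, we take $w_j=(-1)^j$ for $j<m$, which forces $|w_m|=3$. Then $|c_k|=4k/\mu$ and $\|w\|_q\le Cm^{1/q}$. Both claims follow.
\end{proof}

\begin{remark}
One can picture \eqref{lever} as a chain of levers. In the linearized problem, each cell is much stiffer than the next and bends most easily near its right end. It passes a change of slope on to its neighbor after multiplying it by $-\varrho$. Theorem \ref{T:stable} shows that when $\varrho<1$, no other choice of data produces sustained growth either.
\end{remark}

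\subsection{The exponential range}

To treat all $s$, and to allow $\e>0$, we show that the linearized problem on the whole line has a decaying solution with zero data.

\begin{lemma}\label{L:null}
Let $(s,p)$ be in the exponential range. There are $\tau>0$, $\rho>1$, and a nonzero real sequence $(b_j)_{j\in\Z}$ with the following properties. If $a_j:=\tau^{-|j|}$, $\phi:=\sum_{j\in\Z}a_jN_j$, $\psi:=\sum_{j\in\Z}b_jN_j$, and $u:=\phi^\beta\psi$, then
\begin{equation}\label{null}
|b_j|\le C\rho^{-|j|}a_j^{-\beta},\qquad\int uN_j=0,\qquad j\in\Z .
\end{equation}
\end{lemma}

\begin{proof}
The spline $\varphi:=\sum_{j\in\Z}\tau^jN_j$ satisfies $\varphi(x+1)=\tau\varphi(x)$. Put
$$
\nu_\tau:=\varphi^\beta N,\qquad t_j:=\int N(x+j)\nu_\tau(x)\,dx,\qquad P_\tau(y):=\sum_{|j|<s}t_jy^{j+s-1}.
$$
We have $t_j>0$ for $|j|<s$, and $t_j=0$ otherwise. In particular, $P_\tau$ has degree $2s-2$. We claim that, for a suitable $\tau$, at least $s$ of its zeros lie outside the closed unit disc.

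Let $\tau^\beta\to\infty$. If $\beta>0$, then $\tau\to\infty$, so that $\varphi\to N$ uniformly on $[0,1]$, while $\nu_\tau(x+k)=\tau^{\beta k}\varphi(x)^\beta N(x+k)$. If $\beta<0$, then $\tau\to0$, so that $\varphi\to\infty$ on $(0,s-1)$ and $\varphi\to N$ on $(s-1,s)$, while $\nu_\tau\le N^{1+\beta}$. In both cases, a positive multiple of $\nu_\tau(\cdot+s-1)$ converges in $L_1(\R)$ to a function $\nu$ supported on $[0,1]$, namely
$$
\nu(x)=x^{(s-1)\beta}(1-x)^{s-1}\quad(\beta>0),\qquad\nu(x)=(1-x)^{(s-1)(1+\beta)}\quad(\beta<0).
$$
The same multiple of $P_\tau$ converges coefficientwise to
$$
P(y):=\sum_{k=0}^{s-1}\pi_ky^k,\qquad\pi_k:=\int_0^1N(x+k)\nu(x)\,dx>0 .
$$
This polynomial has a zero of modulus greater than one:
\begin{itemize}
\item If $s=2$, then $\beta>1$, and the zero is $-(\beta+1)/2$.
\item If $s=3$, then $P(-1)=-2\int_0^1x(1-x)\nu<0$, so there is a zero in $(-\infty,-1)$.
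\item If $s\ge4$, then for $0<x<1$,
$$
\frac{N(x+s-2)}{N(x+s-1)}=\Big(\frac{2-x}{1-x}\Big)^{s-1}-s\ge2^{s-1}-s>s-1 .
$$
Hence the sum of the $s-1$ zeros has modulus $\pi_{s-2}/\pi_{s-1}>s-1$.
\end{itemize}
Choose $\rho>1$ smaller than the modulus of this zero and such that $P\ne0$ on $|y|=\rho$. By Rouch\'e's theorem, we can fix $\tau$ so that $P_\tau$ has at most $s-2$ zeros in $|y|\le\rho$, counted with multiplicity. This proves the claim.

The zeros in $|y|>\rho$ provide a space, of dimension at least $s$, of real sequences $(c_j)_{j\in\Z}$ with
\begin{equation}\label{recurrence}
\sum_jt_{j-i}c_j=0\quad(i\in\Z),\qquad c_j=O(\rho^{\,j})\quad(j\to-\infty).
\end{equation}
For such a sequence, we put $b_j:=c_{-|j|}a_j^{-\beta}$. On $(-\infty,1]$ we have $\phi=\varphi$ and $u=\sum_jc_j\nu_\tau(\cdot-j)$. By \eqref{recurrence}, it follows that $\int uN_i=0$ for $i\le1-s$. The conditions for $2-s\le i\le0$ are $s-1$ homogeneous linear equations, so they are met by some nonzero $(c_j)$. The conditions for $i>0$ then hold because $u$ is symmetric about $s/2$. Finally, $(b_j)\ne0$, since a solution of the recurrence that vanishes for $j\le0$ vanishes identically.
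\end{proof}

\begin{theorem}\label{T:exp}
Let $(s,p)$ be in the exponential range, and let $0\le\e<1$. Then
$$
L_m(\e)\ge\exp\big(c\min\{m,\log(1/\e)\}\big),
$$
provided that the minimum is at least $C$. In particular, $L_m\ge e^{cm}$ for $m\ge C$.
\end{theorem}

\begin{proof}
Let $n$ be large. Let $\phi_n$ and $\psi_n$ be the sums from Lemma \ref{L:null} restricted to $|j|\le n$, and let $u_n:=\phi_n^\beta\psi_n$. These functions are supported on $[-n,n+s]$. We have $\phi_n^\beta N_j\le Ca_j^\beta$ for $|j|\le n$. Indeed, for $\beta>0$ we use that $\phi_n\le Ca_j$ on $\supp N_j$, and for $\beta<0$ that $\phi_n\ge a_jN_j$. By \eqref{null}, $|u_n(x)|\le C\rho^{-|x|}$, and the same bound holds for $u$. Since $u_n=u$ on $[-n+s,n]$, we obtain
$$
\sum_{j\in\Z}\Big|\int u_nN_j\Big|\le\|u_n-u\|_1\le C\rho^{-n}.
$$
We apply Lemma \ref{L:perturb} to $\phi_n$ and $\psi_n$, with $\Gamma\le e^{Cn}$, $\gamma\ge e^{-Cn}$, and $t:=\min\{1/(2\Gamma),\gamma\rho^{-n}\Gamma^{-2}\}$. This gives
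\begin{equation}\label{difference}
h_t-h_0=\eta\,(u_n+e_n),\qquad\|e_n\|_\infty\le C\rho^{-n},\qquad\eta:=t\gamma\ge e^{-Cn}.
\end{equation}

Next, we pass to primitives with compact support. Let $T:=2n+s$, and let $\sigma$ denote translation to the right by $T$. We integrate $h_0$ and $h_t$ from $-\infty$, $s$ times each, and apply the operator $\prod_{i=0}^{s-1}(1-\sigma^{2^i})$. Call the results $F_0$ and $F_1$. This operator annihilates polynomials of degree less than $s$, so $F_0$ and $F_1$ are supported on $[-n,-n+2^sT]$. It is also a sum of the translations $1,\sigma,\dots,\sigma^{2^s-1}$ with signs $\pm1$. The corresponding translates of $[-n,n+s]$ do not overlap. Hence $\|F_i^{(s)}\|_p=2^{s/p}$, and $F_i^{(s)}$ is the image under $J$ of a combination of B-splines supported on $[-n,-n+2^sT]$.

By \eqref{peano} and \eqref{difference}, the $s$-th differences of $F_1-F_0$ on $\Z$ are at most $C\eta\rho^{-n}$ in absolute value. Summing them $s$ times, we get
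\begin{equation}\label{datasmall}
\big\|(F_1(j)-F_0(j))_{j\in\Z}\big\|_q\le Cn^{s+1}\rho^{-n}\eta .
\end{equation}
On the other hand, fix a smooth function $\chi$ with compact support and $\int u\chi=1$. For large $n$, we have $|\int(F_1-F_0)\chi^{(s)}|=\eta\,|\int(u+e_n)\chi|\ge\eta/2$, and so
\begin{equation}\label{funclarge}
\|F_1-F_0\|_q\ge c\eta .
\end{equation}

Suppose that $2^sT\le m$. Let $k:=1$ if $q\ge p$, and $k:=\lfloor m/(2^sT)\rfloor$ if $q<p$. Let $g_i$ be the sum of $k$ nonoverlapping integer translates of $F_i$ in $[0,m]$, divided by $(2^sk)^{1/p}$, where we use the same translations for $i=0,1$. Then $g_0$ and $g_1$ are rigid. Since $k^{1/q-1/p}\ge cE_m/n$, the bounds \eqref{datasmall} and \eqref{funclarge} give
$$
\|g_1-g_0\|_q\ge e^{-C_1n}E_m,\qquad\|\lambda(g_1-g_0)\|_q\le Cn^{s+1}\rho^{-n}\|g_1-g_0\|_q,
$$
with a constant $C_1$. If $4\e\le e^{-C_1n}$, then \eqref{two} yields $L_m(\e)\ge cn^{-s-1}\rho^n$. The theorem follows by taking the largest $n$ for which $2^s(2n+s)\le m$ and $4\e\le e^{-C_1n}$.
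\end{proof}

\subsection{The special case $p=\infty$}

Here we use perfect splines and the Schoenberg--Whitney theorem in the following form (see \cite[Chapter 5]{DL}). If $y_0<\dots<y_n$ and $N_i(y_i)>0$ for all $i$, then $\det(N_j(y_i))_{i,j=0}^n>0$.

\begin{theorem}\label{T:infty}
If $s\ge2$, $p=\infty$, and $m\ge2s+1$, then $L_m=\infty$.
\end{theorem}

\begin{proof}
Let $n:=m-s$. Consider any $0=\xi_0<\xi_1<\dots<\xi_n<\xi_{n+1}=m$ with $i<\xi_i<i+s-1$ for $1\le i\le n$. Both $N_{i-1}$ and $N_i$ are positive at $\xi_i$, and $N_k$ is positive on $(\xi_k,\xi_{k+1})$. Let $\phi(x)$ be the determinant of the values of $N_0,\dots,N_n$ at the points $x,\xi_1,\dots,\xi_n$. Then $\phi\in\cS$, and $(-1)^k\phi>0$ on $(\xi_k,\xi_{k+1})$. The function
$$
g(x):=\frac1{s!}\Big(x^s+2\sum_{i=1}^n(-1)^i(x-\xi_i)_+^s\Big)
$$
has $g^{(s)}=\operatorname{sign}\phi$. By \eqref{peano}, every $f\in K_{\lambda(g)}$ satisfies $\int\phi f^{(s)}=\int|\phi|$. Hence $f^{(s)}=g^{(s)}$, and $g$ is rigid.

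Suppose that $L_m<\infty$. By moving the $\xi_i$, we see that \eqref{tangent} holds for every linear combination $v$ of the functions $(x-\xi_i)_+^{s-1}$, $1\le i\le n$. For small $\eta>0$, take
$$
\xi_1:=s-\eta,\qquad\xi_i:=s+\frac{i-1}s\quad(2\le i\le s),\qquad\xi_i:=i+\eta\quad(s<i\le n),
$$
and let $v$ be the B-spline with the knots $\xi_1,\dots,\xi_{s+1}$. As $\eta\to0$, it converges uniformly to a nonzero continuous function supported on $[s,s+1]$. This limit vanishes at all data sites, which contradicts \eqref{tangent}.
\end{proof}

All four lines of \eqref{answer} are now proved.

\begin{remark}\label{R:ball}
Theorems \ref{T:threshold}, \ref{T:exp}, and \ref{T:infty} remain true if, on $[0,1]$, the class $K$ is replaced by the unit ball $U$ of the norm $\max\{\|f\|_{L_p},\|f^{(s)}\|_{L_p}\}$. This is the analogue of the norm used in \cite[\S8.1]{BBDP}. Indeed, Lemma \ref{L:two} holds for $U$ with the same proof. Each rigid function used above can be taken to vanish to order $s$ at the origin, or to be arbitrarily close to one that does. Such a function has $\|g\|_{L_p[0,1]}\le1/s!\le1/2$. So all of them lie in $U$, where they are again rigid.
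\end{remark}

\begin{remark}\label{R:procedure}
For the class $U$, consider the minimizers $\hat f(w)$ of \cite[Theorem 4.4]{BBDP} over linear spaces, along a sequence of admissible parameters with the penalty weight tending to zero. By Proposition 4.1 and Lemma 4.3 of that paper, $\hat f(\lambda(g))\to g$ for each rigid $g$. Hence the lower limit of their Lipschitz constants obeys the same lower bounds. The loss in that theorem is jointly homogeneous in the function and the data. So the same amplification occurs between minimizers for the data $t\lambda(g_0)$ and $t\lambda(g_1)$, for every $0<t<1$. For this procedure, the instability is therefore also present deep inside the model class.
\end{remark}

\section{Stability through localization}\label{S:local}

We now show that the lower bound of Theorem \ref{T:exp} has the correct form. The procedure is to use, on each cell, only the data within a distance of order $\log(1/\e)$.

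\begin{theorem}\label{T:local}
Let $p<\infty$ satisfy \eqref{integrable}, and let $0\le\e\le1/2$. Then
$$
L_m(\e)\le\exp\big(C\min\{m,\log(1/\e)\}\big).
$$
\end{theorem}

\begin{proof}
In view of Theorem \ref{T:general}, it is enough to prove that $L_m(\e)\le\e^{-C}$ for $\e>0$. Fix an integer $T\ge2s$. Let $Q_k:=[k-T,k+1+T]\cap[0,m]$, and let $S_k(w)$ be the minimum norm interpolant on $Q_k$ to the data in $Q_k$. We define $A(w):=S_k(w)$ on $I_k$. Theorem \ref{T:general}, applied on each $Q_k$, gives $\Lip(A)\le e^{CT}$.

We next compare $A(w)$ with $S(w)$ for $w\in\lambda(K)$. Fix $k$, and write $u:=S(w)^{(s)}=J(\phi)$ and $\tilde u:=S_k(w)^{(s)}=J(\tilde\phi)$. For $B\subset Q_k$, put
$$
\cE(B):=\int_B(u-\tilde u)(\phi-\tilde\phi).
$$
The integrand is nonnegative, and by \eqref{weight} and \eqref{mean}, each cell $I\subset Q_k$ satisfies
\begin{equation}\label{cellenergy}
\|u-\tilde u\|_{L_1(I)}\|\phi-\tilde\phi\|_{L_\infty(I)}\le C\cE(I).
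\end{equation}

We use the standard hole-filling argument. Let $B_i:=[k-is,k+1+is]\cap[0,m]$, and suppose that $(i+1)s\le T$. In the B-spline expansion of $\phi-\tilde\phi$, keep only the terms whose support contains a cell of $B_i$, and call the result $\chi$. Then $\chi=\phi-\tilde\phi$ on $B_i$, and $\chi$ is supported on $B_{i+1}\subset Q_k$. By \eqref{local}, $\|\chi\|_{L_\infty(I)}\le C\|\phi-\tilde\phi\|_{L_\infty(I)}$ on each cell. Since the two interpolants have the same data in $Q_k$, \eqref{peano} gives $\int(u-\tilde u)\chi=0$. It follows from \eqref{cellenergy} that
$$
\cE(B_i)\le C\big(\cE(B_{i+1})-\cE(B_i)\big).
$$
By iteration, $\cE(B_1)\le Ce^{-cT}\cE(Q_k)$.

Let $y_k:=\|u\|_{L_p(Q_k)}$. By minimality, $\|\tilde u\|_{L_p(Q_k)}\le y_k$, and so $\cE(Q_k)\le4y_k^p$. The elementary inequality $(u-\tilde u)(\phi-\tilde\phi)\ge c(|u|+|\tilde u|)^{p-2}|u-\tilde u|^2$, together with H\"older's inequality when $p<2$, gives
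$$
\|u-\tilde u\|_{L_p(B_1)}^{\bar p}\le C\,\cE(B_1)\,y_k^{\bar p-p}\le Ce^{-cT}y_k^{\bar p},\qquad\bar p:=\max\{2,p\}.
$$
From \eqref{taylor} we now obtain $\|S(w)-A(w)\|_{L_\infty(I_k)}\le Ce^{-cT}y_k$. Since $\sum_ky_k^p\le2T+1$, we conclude that
$$
\|S(w)-A(w)\|_q\le CTe^{-cT}E_m .
$$
The right side is at most $\e E_m$ for some $T\le C\log(1/\e)$. As $S(w)\in K_w$, the map $A$ then satisfies \eqref{near}, and $\Lip(A)\le\e^{-C}$.
\end{proof}

\section{Concluding remarks}\label{S:conclude}

For univariate Sobolev classes and equally spaced sites, we have determined when the near optimality established in \cite{BBDP} can be combined with uniform Lipschitz stability. When it can, minimum norm interpolation already does so. When it cannot, no choice of loss function or approximation space helps, and neither does a larger constant $C_*$.

This does not conflict with the bounds for noisy data in \cite[\S5]{BBDP}, where the benchmark itself grows with the noise. The changes of the output that we exhibit are below the worst case error, and an amplification by $e^{cn}$ occurs at a relative scale $e^{-Cn}$. Theorems \ref{T:exp} and \ref{T:local} describe this exchange: accuracy beyond the worst case error is paid for by a power of the same factor in the Lipschitz constant.

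Some questions remain. For $s\ge3$ and $2+1/(s-2)\le p<\infty$, we have proved only the lower bound, and we do not know whether $L_m$ is finite. We have not found the best constants in the exponents. Finally, our proofs use the explicit form of univariate minimum norm interpolants, and the corresponding classification in several variables is open.

\begin{thebibliography}{99}

\bibitem{BBDP} P. Binev, A. Bonito, R. DeVore, and G. Petrova, Optimal learning, arXiv:2203.15994.

\bibitem{Bj} B. O. Bj\"ornest{\aa}l, Local Lipschitz continuity of the metric projection operator, {\it Banach Center Publ.} 4 (1979), 43--53.

\bibitem{dB1} C. de Boor, On ``best'' interpolation, {\it J. Approx. Theory} 16 (1976), 28--42.

\bibitem{dB2} C. de Boor, On cubic spline functions that vanish at all knots, {\it Advances in Math.} 20 (1976), 1--17.

\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, Optimal stable nonlinear approximation, {\it Found. Comput. Math.} 22 (2022), 607--648.

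\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith, Decay rates for inverses of band matrices, {\it Math. Comp.} 43 (1984), 491--499.

\bibitem{DL} R. DeVore and G. G. Lorentz, {\it Constructive Approximation}, Springer, 1993.

\bibitem{Go} M. Golomb, $H^{m,p}$-extensions by $H^{m,p}$-splines, {\it J. Approx. Theory} 5 (1972), 238--275.

\bibitem{GAHA} N. M. Gottschling, V. Antun, A. C. Hansen, and B. Adcock, The troublesome kernel: on hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems, {\it SIAM Rev.} 67 (2025), 73--104.

\bibitem{HK} R. Holmes and B. Kripke, Smoothness of approximation, {\it Michigan Math. J.} 15 (1968), 225--248.

\bibitem{Ma} M. Marsden, Cubic spline interpolation of continuous functions, {\it J. Approx. Theory} 10 (1974), 103--111.

\bibitem{PTK} R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, {\it SIAM Rev.} 53 (2011), 308--318.

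\bibitem{WW} G. W. Wasilkowski and H. Wo\'zniakowski, Optimality of spline algorithms, Report CMU-CS-79-104, Carnegie-Mellon University, 1978.

\end{thebibliography}

\end{document}
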